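# A short proof of the deterministic query bound for the Shapley–Shubik power index in Markovian games

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider deterministic algorithms that approximate one player's Shapley–Shubik index in every superadditive simple game with $P$ players, accessing the game only through queries. A theorem of Avrachenkov, Cottatellucci and Maggi states that accuracy $1/(2P)$ requires $\Omega(2^P/\sqrt P)$ queries, and yields the same order for Markovian games. We prove both statements with a single construction: in a majority game that ignores the player, we reverse the outcome of every unexamined coalition of one size. No distinction between odd and even $P$ is needed. The bound holds even when queries reveal coalition values, in which case its order is optimal by a theorem of Hansel. When queries reveal only the player's marginal contributions, as in the original statement, the same construction gives the optimal order $2^P$.

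**Keywords** Shapley–Shubik power index · simple game · query complexity · Markovian game

## 1 Introduction

Cooperative game theory measures the importance of a player by what that player adds to the coalitions of the others. The Shapley value [7] is a weighted average of these contributions. In simple games, where each coalition either wins or loses, it is called the Shapley–Shubik power index [8]. The average has $2^{P-1}$ terms for $P$ players, so it is natural to ask how many of them an algorithm must inspect.

For exact computation, Faigle and Kern [3] showed that exponentially many operations are necessary. Uribarri and Matakos [9] recently gave lower bounds in terms of the interaction order of the game. For approximation, randomness makes a large difference. Bachrach *et al.* [2] estimated power indices by sampling, and proved that a deterministic algorithm needs $\Omega(2^P/\sqrt P)$ queries to approximate the Banzhaf index within $c/\sqrt P$, for some $c>0$. Liben-Nowell *et al.* [6] separated randomized from deterministic algorithms for the multiplicative approximation of the Shapley value in monotone supermodular games.

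Avrachenkov, Cottatellucci and Maggi [1] studied Markovian games, in which a Markov chain selects the game played at each step. Their main theorem [1, Theorem 2 and Corollary 1] is a deterministic lower bound of $\Omega(2^P/\sqrt P)$ queries for the Shapley–Shubik index. It is stated at accuracy $1/(2P)$ for static games and at accuracy $c/P$, for some $c>0$, for Markovian games. It motivates their randomized confidence intervals, which we do not revisit. Their proof, the only earlier one known to us, builds one family of games for odd $P$ and another for even $P$, and carries out a separate count for each.

In this article we prove the theorem with one pair of games and one count. We keep the adversary scheme of [2] and [1]: run the algorithm on a game in which the player is a dummy, and then alter the game where the algorithm has not looked. We also use the classical fact that a threshold function can be changed freely on its boundary layer without losing monotonicity. This fact underlies Korobkov's lower bound for identifying monotone Boolean functions [5]. Our contribution is the choice of alteration. We reverse *all* unexamined coalitions of one size, whether or not they contain the player, which makes the player critical for coalitions of *two* sizes. This removes the parity cases and also supplies a factor of two in the accuracy that is missing from the argument in [1].

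The article is organized as follows. Sect. 2 recalls the model. In Sect. 3 we state the lower bound for static and Markovian games. In Sect. 4 we determine the optimal order for each of two kinds of query. Sect. 5 concludes, and the proofs are in Appendices A–C.

As for notation, $\mathscr P=\{1,\dots,P\}$ is the set of players, with $P\ge3$, and $j$ is the fixed player whose index is sought.

## 2 Markovian model and background results

A *simple game* is a function $v$ from the subsets of $\mathscr P$ to $\{0,1\}$, with $v(\emptyset)=0$. Coalitions of value 1 *win* and the others *lose*. Following [1], we require every simple game to be superadditive:
$$v(\Lambda_1\cup\Lambda_2)\ge v(\Lambda_1)+v(\Lambda_2)\qquad\text{whenever }\Lambda_1\cap\Lambda_2=\emptyset .$$
Since the values are binary, this says exactly that $v$ is monotone and that two disjoint coalitions never both win.

Player $j$ is *critical* for $\Lambda\subseteq\mathscr P\setminus\{j\}$ if $\Lambda$ loses and $\Lambda\cup\{j\}$ wins. A player who is never critical is a *dummy*.

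**Definition 1** The *Shapley–Shubik index* of player $j$ in the simple game $v$ is
$$\mathrm{SS}_j(v)=\frac1P\sum_{\Lambda:\ j\text{ is critical for }\Lambda}\binom{P-1}{|\Lambda|}^{-1}.\tag{1}$$

A *simple Markovian game* $\Gamma_s$ consists of a Markov chain on a finite set $S=\{s_1,\dots,s_{|S|}\}$, an initial state $s$, and a simple game $v^{(s_i)}$ for each state. The index of player $j$ is
$$\mathrm{SSM}_j(\Gamma_s)=\sum_{i=1}^{|S|}\sigma_i(s)\,\mathrm{SS}_j\big(v^{(s_i)}\big).\tag{2}$$
Under the discounted criterion with factor $\beta\in[0,1)$, the weight $\sigma_i(s)$ is the expected discounted number of visits to $s_i$. Under the average criterion, the chain is irreducible and $\sigma_i(s)$ is the stationary probability of $s_i$. The total weight $\sigma=\sum_i\sigma_i(s)$ equals $1/(1-\beta)$ in the first case and $1$ in the second.

The next result serves only for an upper bound in Sect. 4. None of our lower bounds uses it.

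**Theorem 1 (Hansel [4])** *There is a deterministic adaptive algorithm that identifies any monotone Boolean function of $P$ variables from at most $\binom{P}{\lfloor P/2\rfloor}+\binom{P}{\lfloor P/2\rfloor+1}$ evaluations.*

## 3 Complexity of deterministic algorithms

We first specify what an algorithm may ask and what it must return.

**Definition 2** Let $\Lambda\subseteq\mathscr P\setminus\{j\}$. A *marginal query* at $\Lambda$ returns $v(\Lambda\cup\{j\})-v(\Lambda)$. A *value query* at $\Lambda$ returns both $v(\Lambda)$ and $v(\Lambda\cup\{j\})$. In a Markovian game, the algorithm also chooses freely the state to which each query refers.

The queries of [1, Definition 3] are marginal queries. One value query can simulate either a marginal query or the evaluation of any single coalition, so a lower bound for value queries covers both forms of access. Each query may depend on the previous answers.

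**Definition 3** A deterministic algorithm has *accuracy* $d$ if, on every game instance, its output differs from the index of player $j$ by at most $d$.

We can now state [1, Theorem 2], with an explicit bound.

**Theorem 2** *A deterministic algorithm that approximates $\mathrm{SS}_j$ with accuracy $1/(2P)$ on all simple games makes, in the worst case, at least*
$$\binom{P-1}{\lfloor P/2\rfloor+1}=\Omega\!\left(\frac{2^P}{\sqrt P}\right)$$
*queries. This holds for value queries, and hence for marginal queries.*

The proof is in Appendix A. It rests on the fact that each coalition size carries total weight $1/P$ in (1). Two sizes carry $2/P$, whereas one output can serve two games only if their indices differ by at most $1/P$. The algorithm must therefore query at least half of the weight of the two sizes.

*Remark 1* One size would not suffice. If $j$ is critical only for coalitions of a single size, then its index lies in $[0,1/P]$, and the constant output $1/(2P)$ is accurate enough without any query. This applies to the games in [1, Appendix A], where index $0$ is set against index $1/(2P)$ or $1/(2(P-1))$. That argument gives the lower bound for accuracies $d<1/(4P)$. Theorem 2 confirms the statement of [1] at $d=1/(2P)$.

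The Markovian statement [1, Corollary 1] follows, with $c=1/2$ for every chain. Its proof is in Appendix B.

**Corollary 1** *Fix the Markov chain, the initial state $s$ and the criterion. A deterministic algorithm that approximates $\mathrm{SSM}_j(\Gamma_s)$ with accuracy $\sigma/(2P)$, for all choices of the simple games $v^{(s_i)}$, makes $\Omega(2^P/\sqrt P)$ queries in the worst case, for either kind of query. Since $\sigma\ge1$, this holds in particular at accuracy $1/(2P)$.*

As in [1], no lower bound is claimed for algorithms that need only handle weighted voting games.

## 4 Comparison between the two kinds of query

Marginal queries about a dummy always return zero, so they reveal nothing about the quota of a majority game that ignores this player. An algorithm restricted to them must guard against our construction for all quotas at once. This costs it a further factor of order $\sqrt P$, as we prove in Appendix C.

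**Theorem 3** *The least worst-case number of queries with which a deterministic algorithm can approximate $\mathrm{SS}_j$ with accuracy $1/(2P)$ on all simple games is*

*i) $\Theta(2^P/\sqrt P)$ for value queries;*

*ii) between $(1-o(1))\,2^{P-3}$ and $2^{P-1}$ for marginal queries.*

*Remark 2* For a fixed Markov chain, the same two orders hold for $\mathrm{SSM}_j$ at accuracy $\sigma/(2P)$. The reduction in Appendix B transfers the lower bounds. The upper bounds come from exact algorithms, which can be run once in each state.

## 5 Conclusions

Reversing the unexamined coalitions of one size in a majority game proves the deterministic lower bound of [1] at its stated accuracy, within superadditive games, and for odd and even $P$ together. For the marginal queries used in [1], the same construction shows that asymptotically at least a quarter of all $2^{P-1}$ possible queries are necessary. Table 1 collects the bounds.

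| Kind of query | Necessary for accuracy $1/(2P)$ | Sufficient for exact computation |
|---|---|---|
| Value | $\Omega(2^P/\sqrt P)$ (Theorem 2) | $O(2^P/\sqrt P)$ (Hansel [4]) |
| Marginal | $(1-o(1))\,2^{P-3}$ (Theorem 3) | $2^{P-1}$ (Eq. (1)) |

**Table 1** Worst-case number of queries of deterministic algorithms for one player's index in superadditive simple static games.

## A Proof of Theorem 2

*Proof* Fix an integer $m$ with $P/2<m<P$. Let $u$ be the game in which a coalition wins if and only if it has at least $m$ members other than $j$. Run the algorithm on $u$, and let $Q$ be the set of all $\Lambda\subseteq\mathscr P\setminus\{j\}$ at which it makes a query. Define
$$w(C)=\begin{cases}1-u(C)&\text{if }|C|=m\text{ and }C\setminus\{j\}\notin Q,\\ u(C)&\text{otherwise.}\end{cases}$$
In both games, all coalitions of size above $m$ win and all those of size below $m$ lose. Thus both are monotone, and since $2m>P$, neither has two disjoint winning coalitions. So both are superadditive simple games.

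The two games agree on $\Lambda$ and on $\Lambda\cup\{j\}$ for every $\Lambda\in Q$. Hence the algorithm runs identically on them, and its output is within $1/(2P)$ of both indices. As $j$ is a dummy in $u$, we obtain $\mathrm{SS}_j(w)\le1/P$.

Now take $\Lambda\subseteq\mathscr P\setminus\{j\}$ with $\Lambda\notin Q$. If $|\Lambda|=m-1$, then $\Lambda$ and $\Lambda\cup\{j\}$ both lose in $u$, and only the second is reversed. If $|\Lambda|=m$, then both win in $u$, and only the first is reversed. Either way, $j$ is critical for $\Lambda$ in $w$. Writing $q_k$ for the number of members of $Q$ of size $k$, we get from (1)
$$1\ \ge\ P\,\mathrm{SS}_j(w)\ \ge\ \left(1-\frac{q_{m-1}}{\binom{P-1}{m-1}}\right)+\left(1-\frac{q_m}{\binom{P-1}{m}}\right).$$
Since $m>P/2$, we have $\binom{P-1}{m-1}\ge\binom{P-1}{m}$, and therefore
$$q_{m-1}+q_m\ \ge\ \binom{P-1}{m}.\tag{3}$$
Take $m=\lfloor P/2\rfloor+1$. The right-hand side is then asymptotic to $2^P/\sqrt{2\pi P}$ by Stirling's formula. ∎

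## B Proof of Corollary 1

*Proof* Given a simple game $v$, run the algorithm on the Markovian game that has $v$ in every state. Each of its queries is answered by one query to $v$. By (2), $\mathrm{SSM}_j(\Gamma_s)=\sigma\,\mathrm{SS}_j(v)$, so the output divided by $\sigma$ approximates $\mathrm{SS}_j(v)$ with accuracy $1/(2P)$. Theorem 2 now applies. ∎

## C Proof of Theorem 3

*Proof* *i)* The lower bound is Theorem 2. A simple game is monotone, so by Theorem 1 the whole game, and hence the index, is determined by $O(2^P/\sqrt P)$ value queries.

*ii)* The $2^{P-1}$ possible marginal queries determine (1). For the lower bound, observe that every marginal query to the game $u$ of Appendix A returns $0$, whatever $m$ is. The set $Q$ is therefore the same for all $m$. Summing (3) over $P/2<m<P$ counts each member of $Q$ at most twice, so
$$2|Q|\ \ge\sum_{m=\lfloor P/2\rfloor+1}^{P-1}\binom{P-1}{m}\ \ge\ 2^{P-2}-\binom{P-1}{\lfloor P/2\rfloor}\ =\ (1-o(1))\,2^{P-2}.$$
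The second inequality holds because, by symmetry, the coefficients $\binom{P-1}{m}$ with $m\ge\lfloor P/2\rfloor$ add up to at least half of $2^{P-1}$. ∎
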